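# Learning From Review Counts: Bayesian Separation and the Worst-Case Speed of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Bayesian customers who infer a product's binary quality from the numbers of past reviews in finitely many categories. Because buyers select themselves, review probabilities depend on beliefs; we assume that they are positive and continuous. Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022) prove complete learning under a strict separation condition. We prove complete and exponentially fast learning under a strictly weaker condition, which is also necessary if this conclusion is to hold whatever else customers observe. The condition rests on *Bayesian separation*: no distribution of beliefs consistent with Bayes' rule makes the two qualities generate the same distribution of reviews. Bayesian separation is necessary and sufficient for beliefs to converge to the truth in probability under every structure of outside information. When it holds, we determine the exact worst-case speed of learning and show that disclosing the order of reviews does not raise it.

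KEYWORDS: Bayesian learning, confounded learning, online reviews, selection effect, speed of learning, summary statistics.

## 1. INTRODUCTION

ONLINE PLATFORMS COMMONLY SUMMARIZE a product's reviews by a histogram. This summary is hard to interpret, because the people who wrote the reviews chose to buy. A product with a poor reputation is bought only by enthusiasts, while a product with a good reputation also attracts lukewarm customers. The histogram does not say what its contributors believed when they bought. When does it nevertheless reveal quality?

Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022), henceforth AMMO, model this *selection effect*. Their main result on complete learning from summary statistics, Theorem 3, shows that *strict separation* is sufficient. This requires a set of reviews whose probability under one quality, at every belief, exceeds its probability under the other quality, at every belief. They give a converse only for two categories with negative selection.

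Strict separation allows the beliefs held under high quality to be unrelated to those held under low quality. But Bayes' rule ties the two distributions of beliefs together. We say that a rating system satisfies *Bayesian separation* if the two qualities generate different distributions of reviews whenever beliefs are tied in this way.

We keep AMMO's binary quality, allow any finite number of categories, and assume only that review probabilities are positive and continuous in the belief. We also let customers have outside information, such as private signals, advertising, or some of the individual reviews. AMMO's model is the case in which they have none. There are three results.

First, Bayesian separation is necessary and sufficient for beliefs to converge to the truth in probability under every information structure (Theorem 1). It is also exactly the condition under which the ordered list of reviews reveals quality under every information structure.

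Second, under Bayesian separation we find the worst-case speed of learning (Theorem 2). It is the Kullback–Leibler (KL) divergence from the reviews of fully informed customers to the convex hull of the review distributions of the other quality. The worst case is attained by a structure in which all customers see the full history of reviews.

Third, these results strengthen AMMO's sufficiency theorem in their own model. *Strict Bayesian separation*, which adds to Bayesian separation that the two worst-case speeds are positive, gives almost sure and exponentially fast learning (Corollary 1). It is implied by strict separation and is strictly weaker. Example 1 satisfies it with three categories and negative selection, although no set of categories, and no assignment of numerical scores to them, separates the qualities.

Our necessity statements concern learning under all information structures. We do not characterize learning under the single structure with no outside information.

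Our work relates to several literatures. Apart from AMMO, the closest papers on reviews are Ifrach, Maglaras, Scarsini, and Zseleva (2019), who study Bayesian learning from the full history, and Besbes and Scarsini (2018), who study learning from sample means. That learning can stall because observations have the same law in two states is the confounding of McLennan (1984) and Smith and Sørensen (2000), and our necessity argument uses their idea. Gur, Macnamara, Morgenstern, and Saban (2023) study a platform that confounds a seller's learning on purpose. Xu (2025) uses a no-confounding condition in a model with public signals about the actions of past cohorts. Zhao (2026) characterizes learning from garbled records of actions with unbounded private beliefs, and gives an example in which changes in action shares cancel in the record. The new part of Theorem 1 is that the absence of confounding is sufficient when customers are guaranteed to see only a cumulative count, so that beliefs need not form a martingale.

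Our methods also have antecedents. Asking for conclusions that hold under all information structures follows Bergemann and Morris (2013), and we represent signals by distributions of posteriors as in Kamenica and Gentzkow (2011). The monotone quantity in our main proof plays the role of the improvement principles of Banerjee and Fudenberg (2004) and Acemoglu, Dahleh, Lobel, and Ozdaglar (2011). Its use to bound the time spent near a hyperplane is analogous to the estimates of Morawetz (1968) for wave equations. The exponent in Theorem 2, and the supermartingale used to obtain it, come from adversarial hypothesis testing (Brandão, Harrow, Lee, and Peres (2020)). Results in that setting require the two hypotheses to have disjoint convex sets of distributions, whereas ours may intersect.

Section 2 describes the environment. Sections 3 and 4 study learning and its speed. Section 5 compares our condition with AMMO's, and Section 6 concludes. The proofs are in Appendix A.

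## 2. ENVIRONMENT

### 2.1. *Customers and the Rating System*

A product has quality $Q\in\{0,1\}$, with both values equally likely. Customers arrive in sequence. A buyer's utility is $\theta+\zeta+Q-p$, where $p$ is the price, $\theta$ is a taste known before purchase, and $\zeta$ is a shock realized afterwards. Tastes and shocks are independent of each other, across customers, and of quality. A customer who assigns probability $q$ to high quality buys if $\theta+\mathbb E[\zeta]+q-p\ge 0$. Her review is determined by comparing her utility with fixed thresholds.

The platform records some of the possible actions, which may include "no review" and "no purchase," and sorts them into $m\ge2$ categories. We call each recorded action a review. Let $\pi_Q(i,q)$ be the probability that a review falls in category $i$ when quality is $Q$ and the customer's belief is $q$. The vector $\pi_Q(q)=(\pi_Q(i,q))_{i=1}^m$ lies in the simplex $\Delta\subset\mathbb R^m$. Our theorems use the primitives only through the following assumption, whose two properties AMMO also use in proving their Theorems 3 and 4.

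**ASSUMPTION 1:** *The functions $\pi_0,\pi_1:[0,1]\to\Delta$ are continuous, and all their coordinates are strictly positive.*

As in AMMO, time is measured by the number $\tau$ of reviews. Let $Y_\tau\in\{e_1,\dots,e_m\}$ be the unit vector indicating the category of review $\tau$. The platform displays the counts $K_\tau=Y_1+\dots+Y_\tau$, with $K_0=0$. Equivalently, it displays $\tau$ and the fractions $S_\tau=K_\tau/\tau$.

### 2.2. *Outside Information*

A customer who arrives after $\tau$ reviews sees $K_\tau$ and a signal $\sigma_\tau$. An *information structure* specifies, for each $\tau\ge 0$, the law of $\sigma_\tau$ on a standard Borel space given $Q$, the earlier signals, and $Y_1,\dots,Y_\tau$. The structure is commonly known. If every action is recorded, $\sigma_\tau$ is one customer's signal. Otherwise it is shared by the customers who arrive between two consecutive reviews.

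Let $\mathcal F_\tau$ be generated by $Q$, $\sigma_0,\dots,\sigma_\tau$, and $Y_1,\dots,Y_\tau$. Beliefs and reviews are determined recursively by

$$
q_\tau=\mathbb P[Q=1\mid K_\tau,\sigma_\tau],\qquad \mathbb E[Y_{\tau+1}\mid\mathcal F_\tau]=\pi_Q(q_\tau). \tag{1}
$$

In the *baseline* structure the signals are constant. Then (1) is AMMO's model of summary statistics (their equations (7) and (8)). A structure *shows the full history* if each $\sigma_\tau$ includes $(Y_1,\dots,Y_\tau)$.

Learning is *complete* if $q_\tau\to Q$ almost surely. It is *exponentially fast* if $\liminf_\tau -\frac1\tau\log|q_\tau-Q|>0$ almost surely, where $-\log 0=\infty$.

We write $\mathbb P_0,\mathbb P_1$ and $\mathbb E_0,\mathbb E_1$ for probabilities and expectations given quality. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the maximum norm. The compact set

$$
C_Q=\operatorname{conv}\{\pi_Q(q):q\in[0,1]\}
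$$

collects the review distributions that quality $Q$ can generate under some mixture of beliefs.

## 3. LEARNING FROM SUMMARY STATISTICS

### 3.1. *Bayesian Separation*

A *belief distribution* is a probability measure $\mu$ on $[0,1]$ with mean $r\in(0,1)$. If a Bayesian with prior $r$ has posterior distributed according to $\mu$, then the laws of her posterior given high and low quality are

$$
\mu_1(dq)=\frac qr\,\mu(dq),\qquad \mu_0(dq)=\frac{1-q}{1-r}\,\mu(dq).
$$

The resulting distribution of reviews under quality $Q$ is

$$
\Pi_Q(\mu)=\int\pi_Q(q)\,\mu_Q(dq).
$$

**DEFINITION 1 (Bayesian Separation):** A rating system satisfies *Bayesian separation* if $\Pi_1(\mu)\ne\Pi_0(\mu)$ for every belief distribution $\mu$. It satisfies *strict Bayesian separation* if, in addition, $\pi_0(0)\notin C_1$ and $\pi_1(1)\notin C_0$.

Both conditions can be checked without solving (1). The first has a useful dual form. For $\lambda>0$, define

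$$
g_\lambda(q)=\lambda q\,\pi_1(q)-(1-q)\,\pi_0(q).
$$

We call a vector $u\in\mathbb R^m$ a *score*, since $u\cdot S_\tau$ is the average rating when category $i$ is worth $u_i$ points.

**LEMMA 1:** *Suppose Assumption 1 holds. Bayesian separation holds if and only if, for every $\lambda>0$, some score $u$ satisfies $u\cdot g_\lambda(q)>0$ for all $q\in[0,1]$. In that case, on any compact interval of positive values of $\lambda$, the score can be chosen continuously in $\lambda$ with $\|u\|\le1$.*

### 3.2. *A Necessary and Sufficient Condition*

**THEOREM 1:** *Suppose Assumption 1 holds. The following are equivalent.*

1. *The rating system satisfies Bayesian separation.*
2. *Under every information structure, $q_\tau\to Q$ in probability.*
3. *Under every information structure, $\mathbb P[Q=1\mid Y_1,\dots,Y_\tau]\to Q$ almost surely.*

*When they hold, $\mathbb E|q_\tau-Q|\to0$ uniformly over information structures.*

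Part 3 concerns an observer who reads all reviews in order but sees no signals. If such an observer is guaranteed to learn, then so are the customers, even those who see only the histogram.

The intuition for necessity is confounding. Suppose $\Pi_1(\mu)=\Pi_0(\mu)$. If an initial announcement moves the common belief to the mean of $\mu$, and independent signals then spread posteriors according to $\mu$, reviews carry no information at all.

For sufficiency, consider guessing "high quality" when the total score $u\cdot K_\tau$ exceeds a threshold, with some randomization near the threshold. Give weight $\lambda$ to errors under high quality and weight one to errors under low quality. Customers know the total score, so their beliefs obey Bayes' rule conditional on it. With a score from Lemma 1, this makes the weighted error fall with every review, by an amount at least proportional to the probability of being near the threshold. The histogram can therefore spend little time near the hyperplane $u\cdot x=0$.

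One score does not show that the histogram ends up on the correct side, so we vary $\lambda$. The hyperplane moves continuously and the histogram avoids all its positions, so the corresponding guesses agree. For small $\lambda$ the guess is rarely wrong under low quality, and for large $\lambda$ it is rarely wrong under high quality. The common guess is thus rarely wrong under either.

**REMARK 1:** Sufficiency extends to average ratings. Let $M$ be a matrix with $m$ columns that has $\mathbf 1$ as a row, and suppose customers see $MK_\tau$ in place of $K_\tau$. If $M\Pi_1(\mu)\neq M\Pi_0(\mu)$ for all $\mu$, then $q_\tau\to Q$ in probability under every information structure. Indeed, the proof of Lemma 1 applied to $Mg_\lambda$ gives scores in the row space of $M$. The proof of Theorem 1 then uses only scores in that space, and it requires only that customers know $u\cdot K_\tau$ for those scores.

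## 4. SPEED OF LEARNING

Let $D(x\,\|\,y)=\sum_i x_i\log(x_i/y_i)$ be the KL divergence, and define

$$
R_0=\min_{y\in C_1}D\big(\pi_0(0)\,\|\,y\big),\qquad R_1=\min_{y\in C_0}D\big(\pi_1(1)\,\|\,y\big).
$$

The next theorem shows that these are the exact worst-case speeds.

**THEOREM 2:** *Suppose Assumption 1 and Bayesian separation hold.*

1. *Under every information structure, almost surely,*
$$
\liminf_{\tau\to\infty}-\frac1\tau\log|q_\tau-Q|\ge R_Q.
$$
2. *There is an information structure that shows the full history and under which, almost surely,*
$$
\lim_{\tau\to\infty}-\frac1\tau\log|q_\tau-Q|=R_Q.
$$

To see why the divergence is from a point to a set, suppose quality is low. Customers come to believe this, so their reviews approach $\pi_0(0)$ whatever the signals are. Under the alternative of high quality, however, they might be receiving signals that are very rare under low quality. Those signals could induce nearly any distribution of beliefs. The data must therefore be tested against all of $C_1$.

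Both speeds are positive exactly when $\pi_0(0)\notin C_1$ and $\pi_1(1)\notin C_0$. This gives our strengthening of AMMO's sufficiency theorem.

**COROLLARY 1:** *Suppose Assumption 1 holds. Learning is complete and exponentially fast under every information structure if and only if strict Bayesian separation holds. In particular, strict Bayesian separation implies complete and exponentially fast learning in the baseline model.*

**REMARK 2:** Theorem 4 of AMMO states that, in the baseline model with strict separation, the speed when $Q=0$ equals $D(\pi_0(0)\|\pi_1(1))$. We do not use this formula, and it cannot replace $R_0$ in our bound even in the baseline model.

To see this, let $\Lambda_\tau$ be the likelihood ratio of the ordered reviews and let $\ell_\tau=q_\tau/(1-q_\tau)$. In the baseline model $\ell_\tau=\mathbb E_0[\Lambda_\tau\mid K_\tau]$, so $\mathbb E_0[\Lambda_\tau/\ell_\tau]=1$. By Markov's inequality and the Borel–Cantelli lemma, $\ell_\tau\ge\Lambda_\tau/\tau^2$ eventually, $\mathbb P_0$-almost surely. The increments of $\log\Lambda_\tau$ are bounded and have conditional means $-D(\pi_0(q_\tau)\|\pi_1(q_\tau))$. Complete learning and the martingale strong law therefore bound the speed above by $D(\pi_0(0)\|\pi_1(0))$.

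This is smaller than the stated formula when $m=2$ and $\pi_0(2,0)<\pi_1(2,0)<\pi_1(2,1)$. These inequalities and strict separation hold together, for instance, when the platform counts likes among all visitors and only a small positive mass of tastes responds to beliefs.

## 5. COMPARISON OF SEPARATION CONDITIONS

### 5.1. *Sufficient Conditions*

We first recall AMMO's definitions. *Strict separation* holds if, for some set of categories, the ranges over $q$ of its probability under $Q=0$ and under $Q=1$ are disjoint. *Weak separation* allows the two ranges to share an endpoint.

Now order the categories from worst to best. For $i'<i$, consider the probability that a review is at least $i$ given that it is at least $i'$. Suppose that, at each belief, all these probabilities are strictly larger under high quality. Selection is *positive* if they all increase in $q$, and *negative* if they all decrease in $q$. Theorem 3 of AMMO states that, in the baseline model, strict separation is sufficient for complete learning, and that weak separation is necessary and sufficient when $m=2$ and selection is negative.

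**PROPOSITION 1:** *Suppose Assumption 1 holds and some score $u$ satisfies*

$$
u\cdot\pi_0(q)<u\cdot\pi_1(q')\quad\text{whenever } q\le q'. \tag{2}
$$

*Then strict Bayesian separation holds. In particular, it holds under strict separation, whenever $C_0\cap C_1=\emptyset$, and under positive selection.*

With two categories and negative selection, Bayesian separation coincides with strict separation. The second coordinate of $\Pi_1(\mu)-\Pi_0(\mu)$ is positive at the point mass $\delta_{1/2}$. If it never vanishes, it is also positive at $\frac12(\delta_0+\delta_1)$. This says that $\pi_1(2,1)>\pi_0(2,0)$, which is strict separation. So in the case where AMMO have a converse, our condition agrees with theirs except at the boundary $\pi_1(1)=\pi_0(0)$. There, by Theorem 1, outside information can prevent learning.

### 5.2. *Learning When No Score Separates*

With three categories, strict Bayesian separation is weaker than any of the conditions in Proposition 1, even under negative selection.

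**EXAMPLE 1:** There are continuous distributions of $\theta$ and $\zeta$, each supported on a bounded interval, and a rating system that sorts all buyers into three categories, with the following properties.

(a) Assumption 1 holds and selection is negative.

(b) Strict Bayesian separation holds. Hence learning is complete and exponentially fast.

(c) For every nonconstant score $u$, the difference $u\cdot(\Pi_1(\mu)-\Pi_0(\mu))$ takes both signs as $\mu$ varies. Hence (2) fails, $C_0$ and $C_1$ intersect, and no nonempty proper set of categories is weakly separating.

(d) If the middle category is merged with either neighbor, weak separation fails. By the necessity part of AMMO's Theorem 3, baseline learning is then incomplete.

Appendix A.2 gives the construction. In this example informed customers rate the good product worse than the bad one, in the sense of first-order stochastic dominance. The three counts together still reveal quality.

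## 6. CONCLUSION

With binary quality and positive, continuous review probabilities, review counts guarantee learning in probability, whatever else customers observe, exactly when no Bayesian distribution of beliefs confounds the two qualities. Showing the order of reviews does not improve the worst-case speed. In the model without outside information, these results replace strict separation by a strictly weaker sufficient condition for complete learning.

Two questions remain. One is to find the exact condition for the baseline structure alone. The other is to allow more than two qualities, where errors can no longer be traded off by a single weight $\lambda$.

## APPENDIX A

### A.1. *Proofs*

**PROOF OF LEMMA 1:** The convex hull of $g_\lambda([0,1])$ is compact and consists of the vectors $\int g_\lambda\,d\mu$, where $\mu$ is a probability measure. Such a vector is zero if and only if

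$$
\lambda\int q\,\pi_1(q)\,\mu(dq)=\int(1-q)\,\pi_0(q)\,\mu(dq).
$$

Summing the coordinates gives $\lambda r=1-r$, where $r$ is the mean of $\mu$. The equation therefore holds if and only if $r=1/(1+\lambda)$ and $\Pi_1(\mu)=\Pi_0(\mu)$. So Bayesian separation says that, for each $\lambda>0$, the hull excludes zero. The separating hyperplane theorem gives the equivalence.

Scale each score to have norm one. By continuity and compactness of $[0,1]$, a score that works for $\lambda$ also works in a neighborhood of $\lambda$. Cover the given interval by finitely many such neighborhoods, and average their scores with a continuous partition of unity. The average works because the required inequalities are linear in $u$. *Q.E.D.*

Let $\psi(z)=1/(1+e^{-z})$. Since $|\psi''|\le\psi'$, we have $\psi'(z+d)\le e^{|d|}\psi'(z)$. Taylor's theorem then gives

$$
|\psi(z+d)-\psi(z)-d\,\psi'(z)|\le 2d^2\psi'(z)\qquad\text{for }|d|\le1. \tag{A-1}
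$$

For $\lambda,\varepsilon>0$, a score $u$, and $h\in\mathbb R$, define

$$
Z_\tau=\varepsilon\,u\cdot K_\tau+h,\qquad V_\tau=\lambda\,\mathbb E_1[1-\psi(Z_\tau)]+\mathbb E_0[\psi(Z_\tau)].
$$

Thus $V_\tau\ge 0$ is the weighted error from guessing high quality with probability $\psi(Z_\tau)$.

**LEMMA A-1:** *Suppose that $\|u\|\le2$, that $u\cdot g_\lambda(q)\ge\delta>0$ for all $q$, and that $\varepsilon\le\min\{\frac12,\frac{\delta}{16(1+\lambda)}\}$. Then, for every $h$, every information structure, and every $\tau\ge0$,*

$$
V_\tau-V_{\tau+1}\ge\varepsilon\delta\,\mathbb E[\psi'(Z_\tau)].
$$

**PROOF:** Because the prior is uniform,

$$
V_\tau-V_{\tau+1}=2\,\mathbb E\Big[\big(\lambda Q-(1-Q)\big)\big(\psi(Z_{\tau+1})-\psi(Z_\tau)\big)\Big].
$$

Apply (A-1) with $d=\varepsilon\,u\cdot Y_{\tau+1}$, so that $|d|\le2\varepsilon\le1$. Conditioning on $\mathcal F_\tau$ and using (1), we obtain

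$$
V_\tau-V_{\tau+1}\ge2\,\mathbb E\Big[\psi'(Z_\tau)\Big(\varepsilon\,u\cdot\big(\lambda Q\,\pi_1(q_\tau)-(1-Q)\,\pi_0(q_\tau)\big)-8(1+\lambda)\varepsilon^2\Big)\Big].
$$

Both $Z_\tau$ and $q_\tau$ are functions of $(K_\tau,\sigma_\tau)$. Conditioning on this pair replaces $Q$ by $q_\tau$, so the right-hand side equals

$$
2\,\mathbb E\Big[\psi'(Z_\tau)\big(\varepsilon\,u\cdot g_\lambda(q_\tau)-8(1+\lambda)\varepsilon^2\big)\Big].
$$

The term in the inner parentheses is at least $\varepsilon\delta/2$. *Q.E.D.*

**PROOF OF THEOREM 1:**

*Sufficiency.* Assume Bayesian separation and fix $L>1$. We will find $N$, independent of the information structure, such that $\mathbb E|q_\tau-Q|\le12/L$ for all $\tau\ge N$.

*Step 1: A chain of scores.* By Lemma 1 and compactness, there are $\delta>0$ and a continuous map $\lambda\mapsto u(\lambda)$ on $[1/L,L]$ such that

$$
\|u(\lambda)\|\le1\quad\text{and}\quad u(\lambda)\cdot g_\lambda(q)\ge2\delta\quad\text{for all }\lambda\text{ and }q.
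$$

Set $\eta=\delta/(1+L)$ and $\varepsilon=\eta/16$. The absolute values of the coordinates of $g_\lambda(q)$ sum to at most $1+L$. Hence $\eta\le1/2$, and for $|t|\le\eta$,

$$
\|u(\lambda)-t\mathbf 1\|\le2,\qquad (u(\lambda)-t\mathbf 1)\cdot g_\lambda(q)\ge\delta.
$$

So Lemma A-1 applies, with this $\varepsilon$, to every pair $(\lambda,u(\lambda)-t\mathbf 1)$ with $\lambda\in[1/L,L]$ and $|t|\le\eta$.

Choose $1/L=\lambda_1<\dots<\lambda_n=L$, with $1$ among these points, so that the scores $u^j=u(\lambda_j)$ satisfy $\|u^{j+1}-u^j\|\le\eta/2$.

*Step 2: The histogram avoids the hyperplanes.* For $\tau\geq 1$, let $B_\tau$ be the event that $|u^j\cdot S_\tau|\le\eta/2$ for some $j$. We claim that

$$
\sum_{\tau\ge1}\frac{\mathbb P[B_\tau]}{\tau}\le C \tag{A-2}
$$

for a constant $C$ that does not depend on the information structure.

Apply Lemma A-1 to $(\lambda_j,u^j-t\mathbf 1)$ with $h=0$. Here $V_0=(1+\lambda_j)/2\le L$ and $\mathbf 1\cdot K_\tau=\tau$. Summing over $\tau$ gives

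$$
\sum_{\tau\ge1}\mathbb E\big[\psi'\big(\varepsilon\tau(u^j\cdot S_\tau-t)\big)\big]\le\frac{L}{\varepsilon\delta}\qquad\text{for }|t|\le\eta. \tag{A-3}
$$

If $|x|\le\eta/2$ and $\tau\ge1$, then

$$
\int_{-\eta}^{\eta}\psi'\big(\varepsilon\tau(x-t)\big)\,dt=\frac{\psi(\varepsilon\tau(x+\eta))-\psi(\varepsilon\tau(x-\eta))}{\varepsilon\tau}\ge\frac{c}{\varepsilon\tau},
$$

where $c=\psi(\varepsilon\eta/2)-\psi(-\varepsilon\eta/2)>0$. Integrating (A-3) over $t$ and summing over $j$ proves (A-2) with $C=2n\eta L/(c\delta)$.

*Step 3: Away from the hyperplanes, the sign is usually correct.* Consecutive numbers $u^j\cdot S_\tau$ differ by at most $\eta/2$, so outside $B_\tau$ they all have the same sign. The complement of $B_\tau$ is therefore the union of

$$
G_\tau^+=\{u^j\cdot S_\tau>\eta/2\text{ for all }j\},\qquad G_\tau^-=\{u^j\cdot S_\tau<-\eta/2\text{ for all }j\}.
$$

Let $\tau\ge\tau_0=\lceil2\log L/(\varepsilon\eta)\rceil$.

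First apply Lemma A-1 with $\lambda=1/L$, $u=u^1$, and $h=-\log L$. It gives $V_\tau\le V_0\le2/L$. On $G^+_\tau$ we have $Z_\tau\ge0$, so $V_\tau\ge\frac12\mathbb P_0[G_\tau^+]$.

Next apply it with $\lambda=L$, $u=u^n$, and $h=\log L$. It gives $V_\tau\le V_0\le2$. On $G_\tau^-$ we have $Z_\tau\le0$, so $V_\tau\ge\frac L2\mathbb P_1[G^-_\tau]$. Thus

$$
\mathbb P_0[G_\tau^+]\le\frac4L,\qquad\mathbb P_1[G_\tau^-]\le\frac4L. \tag{A-4}
$$

*Step 4: The error becomes small and stays small.* Now take $\lambda=1$, $u=u(1)$, and $h=0$, so that $V_\tau=2\,\mathbb E|\psi(Z_\tau)-Q|$. For $\tau\ge\tau_0$, we have $1-\psi(Z_\tau)\le1/L$ on $G_\tau^+$ and $\psi(Z_\tau)\le1/L$ on $G_\tau^-$. With (A-4), this yields

$$
V_\tau\le\frac2L+\mathbb P_1[G^-_\tau]+\mathbb P_0[G^+_\tau]+2\,\mathbb P[B_\tau]\le\frac{10}L+2\,\mathbb P[B_\tau].
$$

Choose $N$ with $\sum_{\tau=\tau_0}^N1/\tau>CL$. By (A-2), some $\tau\in[\tau_0,N]$ has $\mathbb P[B_\tau]\le1/L$. Since $V_\tau$ is nonincreasing, $V_\tau\le12/L$ for all $\tau\ge N$.

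The posterior minimizes mean squared error among functions of $(K_\tau,\sigma_\tau)$. Hence, for $\tau\ge N$,

$$
\mathbb E|q_\tau-Q|=2\,\mathbb E[q_\tau(1-q_\tau)]=2\,\mathbb E[(q_\tau-Q)^2]\le2\,\mathbb E[(\psi(Z_\tau)-Q)^2]\le\frac{12}L.
$$

As $L$ was arbitrary, this proves part 2 and the uniformity claim. The same inequality holds for $\mathbb P[Q=1\mid Y_1,\dots,Y_\tau]$. That process is a bounded martingale, so it converges to $Q$ almost surely, which is part 3.

*Necessity.* Suppose $\Pi_0(\mu)=\Pi_1(\mu)=v$, where $\mu$ has mean $r\in(0,1)$. Draw one announcement $\xi\in\{0,1\}$ with $\mathbb P_1[\xi=1]=r$ and $\mathbb P_0[\xi=1]=1-r$. Then $\mathbb P[\xi=1]=1/2$ and $\mathbb P[Q=1\mid\xi=1]=r$. Let $\sigma_\tau=(\xi,x_\tau)$, where, given $Q$, the variable $x_\tau$ is drawn from $\mu_Q$ independently of $\xi$ and the past.

We claim that, conditional on $\xi=1$, the reviews are i.i.d. with law $v$ under both qualities. Suppose this is true of the first $\tau$ reviews. They then leave the belief at $r$, and Bayes' rule gives $q_\tau=x_\tau$. Given $Q$, $\xi=1$, and the past reviews, the next review thus has law $\Pi_Q(\mu)=v$. The claim follows by induction.

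Part 3 therefore fails. Also $\mathbb E|q_\tau-Q|\ge\int q(1-q)\,\mu(dq)$ for all $\tau$, so part 2 fails unless $\mu$ is supported on $\{0,1\}$.

In the remaining case, $\pi_0(0)=\pi_1(1)=v$, and we use a different structure. Let the signal be blank at dates $0=\tau_1<\tau_2<\cdots$, and let $\sigma_\tau=Q$ at all other dates. We choose the blank dates inductively. Given $\tau_j$, put $s=\tau_j+1$ and $\tau_{j+1}=s+n$, with $n$ to be chosen. Then $K_{s+n}=K_s+W_n$, where $W_n$ is multinomial with parameters $(n,v)$ and independent of $(Q,K_s)$. For each $i$,

$$
\mathbb P[W_n+e_i=k]=\mathbb P[W_{n+1}=k]\,\frac{k_i}{(n+1)v_i}.
$$

By the law of large numbers, the total variation distance between the laws of $W_n+e_i$ and $W_{n+1}$ tends to zero. By the triangle inequality, so does the distance between the laws of $k+W_n$ and $k'+W_n$, for any count vectors $k,k'$ with the same total.

Since $K_s$ takes finitely many values, we can choose $n$ so that the laws of $K_{s+n}$ under the two qualities are within total variation distance $1/2$. At $\tau=\tau_{j+1}$,

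$$
\mathbb E|q_\tau-Q|\ge\mathbb E[\min\{q_\tau,1-q_\tau\}]=\frac12\sum_k\min\big\{\mathbb P_0[K_\tau=k],\,\mathbb P_1[K_\tau=k]\big\}\ge\frac14.
$$

So part 2 fails in this case as well. *Q.E.D.*

**PROOF OF THEOREM 2:** We argue for $Q=0$. The case $Q=1$ follows by exchanging the two qualities and replacing $q$ by $1-q$. Write $a=\pi_0(0)$ and

$$
I(x)=\min_{y\in C_1}D(x\,\|\,y).
$$

Since $C_1$ is compact and its elements have positive coordinates, $I$ is continuous on $\Delta$. Also $I(a)=R_0$.

*Part 1.* There is nothing to prove if $R_0=0$, so assume $R_0>0$.

*Step 1: For every count vector $k$ with total $\tau\ge1$, $\mathbb P_1[K_\tau=k]\le e^{-\tau I(k/\tau)}$.*

Let $x=k/\tau$, and let $y^*$ attain $I(x)$. The first-order condition on the convex set $C_1$ is

$$
\sum_i y_i\,\frac{x_i}{y_i^*}\le1\qquad\text{for all }y\in C_1.
$$

By (1), the process $\prod_i(x_i/y_i^*)^{K_s(i)}$, $s\ge0$, with $0^0=1$, is therefore a nonnegative $\mathbb P_1$-supermartingale starting at one. Its value at time $\tau$ on $\{K_\tau=k\}$ is $e^{\tau I(x)}$. Markov's inequality gives the claim.

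*Step 2: $\mathbb P_0$-almost surely, for all large $\tau$,*

$$
q_\tau\le(\tau+1)^{m+2}e^{-\tau I(S_\tau)}. \tag{A-5}
$$

The odds $\ell_\tau=q_\tau/(1-q_\tau)$ are finite $\mathbb P_0$-almost surely. By Bayes' rule,

$$
\mathbb E_0[\ell_\tau;\,K_\tau=k]=2\,\mathbb E[q_\tau;\,K_\tau=k,\ q_\tau<1]\le\mathbb P_1[K_\tau=k].
$$

There are at most $(\tau+1)^m$ count vectors, so Step 1 gives $\mathbb E_0[\ell_\tau e^{\tau I(S_\tau)}]\le(\tau+1)^m$. Since $q_\tau\le\ell_\tau$, Markov's inequality and the Borel–Cantelli lemma yield (A-5).

*Step 3: $S_\tau\to a$, $\mathbb P_0$-almost surely.*

Let $A_\tau=\frac1\tau\sum_{s=0}^{\tau-1}\pi_0(q_s)$. The strong law for bounded martingale differences gives $S_\tau-A_\tau\to0$ almost surely. By Theorem 1 and continuity of $\pi_0$, we have $\mathbb E_0\|A_\tau-a\|\to0$. Hence $A_\tau\to a$ almost surely along a subsequence.

Choose $\rho>0$ such that $I(x)\ge R_0/2$ whenever $\|x-a\|\le2\rho$. On almost every path, we can then choose $N$ such that $\|A_N-a\|\le\rho$ and the following hold for all $\tau\ge N$:

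- inequality (A-5);
- $\|S_\tau-A_\tau\|\le\rho$;
- $\|\pi_0(q)-a\|\le\rho$ whenever $q\le(\tau+1)^{m+2}e^{-\tau R_0/2}$.

Suppose $\tau\ge N$ and $\|A_\tau-a\|\le\rho$. Then $\|S_\tau-a\|\le2\rho$, so $q_\tau\le(\tau+1)^{m+2}e^{-\tau R_0/2}$, and thus $\|\pi_0(q_\tau)-a\|\le\rho$. Since $A_{\tau+1}$ is a convex combination of $A_\tau$ and $\pi_0(q_\tau)$, we get $\|A_{\tau+1}-a\|\le\rho$.

By induction these bounds hold for all $\tau\ge N$. Hence $q_\tau\to0$, which implies $A_\tau\to a$ and $S_\tau\to a$.

Part 1 now follows from (A-5), because $I(S_\tau)\to R_0$.

*Part 2.* Write a minimizer in the definition of $R_0$ as $y^*=\sum_{j=1}^Jw_j\pi_1(x_j)$, with $x_j\in[0,1]$ and positive weights summing to one.

We define the structure recursively. Let $r_\tau=\mathbb P[Q=1\mid Y_1,\dots,Y_\tau]$, which lies in $(0,1)$ by Assumption 1. The signal $\sigma_\tau$ consists of the full history and one message. The law of the message depends only on $Q$, $\tau$, and $r=r_\tau$.

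Suppose $r\le1/2$. Put $\kappa=1/(\tau+2)$ and $z_j=\max\{x_j,\sqrt r\}$. Send message $j\in\{1,\dots,J\}$ with probability

$$
(1-\kappa)w_j\ \text{ if }Q=1,\qquad(1-\kappa)w_j\,\frac{r(1-z_j)}{(1-r)z_j}\ \text{ if }Q=0,
$$

and send message $0$ otherwise. Since $z_j\ge\sqrt r$, the displayed probabilities for $Q=0$ sum to at most $\sqrt r$, so the rule is well defined. If $r>1/2$, use the mirror-image rule built from a minimizer for $R_1$.

When $r\le1/2$, message $j\ge1$ induces the posterior $z_j$. Message $0$ induces a posterior $z_0$ with

$$
\kappa r\le z_0\le\frac{r}{(1-r)(1-\sqrt r)}.
$$

In particular,

$$
q_\tau\ge\frac{r_\tau}{\tau+2}\qquad\text{whenever } r_\tau\le1/2. \tag{A-6}
$$

Let $\hat\pi_{Q,\tau}$ be the law of $Y_{\tau+1}$ given quality $Q$ and the past reviews. By Theorem 1, $r_\tau\to0$, $\mathbb P_0$-almost surely. Along such paths $z_j\to x_j$ for $j\ge1$, $z_0\to0$, and $\kappa\to0$. Therefore $\hat\pi_{1,\tau}\to y^*$ and $\hat\pi_{0,\tau}\to a$.

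If the next review is in category $i$, the log odds of $r_\tau$ change by $\log(\hat\pi_{1,\tau}(i)/\hat\pi_{0,\tau}(i))$. These increments are uniformly bounded. Their $\mathbb P_0$-conditional means given the past reviews are $-D(\hat\pi_{0,\tau}\|\hat\pi_{1,\tau})$, which tend to $-R_0$. The martingale strong law gives $\frac1\tau\log r_\tau\to-R_0$.

By (A-6), $\limsup_\tau-\frac1\tau\log q_\tau\le R_0$. Part 1 supplies the matching lower bound. *Q.E.D.*

**PROOF OF COROLLARY 1:** Under strict Bayesian separation $R_0,R_1>0$, and part 1 of Theorem 2 applies. Conversely, suppose learning is complete and exponentially fast under every structure. Theorem 1 gives Bayesian separation. Part 2 of Theorem 2 then gives $R_0,R_1>0$, so $\pi_0(0)\notin C_1$ and $\pi_1(1)\notin C_0$. *Q.E.D.*

**PROOF OF PROPOSITION 1:** For any belief distribution $\mu$, the signed measure $\mu_1-\mu_0$ has total mass zero and density $(q-r)/(r(1-r))$ with respect to $\mu$. So $\mu_1$ first-order stochastically dominates $\mu_0$. Couple $q\sim\mu_0$ and $q'\sim\mu_1$ so that $q\le q'$. Taking expectations in (2) gives $u\cdot\Pi_0(\mu)<u\cdot\Pi_1(\mu)$. Setting $q=0$ in (2) shows that $\pi_0(0)\notin C_1$, and setting $q'=1$ shows that $\pi_1(1)\notin C_0$.

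Strict separation implies $C_0\cap C_1=\emptyset$, and then a separating hyperplane gives (2). Under positive selection, $\pi_0(m,q)\le\pi_0(m,q')<\pi_1(m,q')$ for $q\le q'$, so (2) holds with $u=e_m$. *Q.E.D.*

### A.2. *Construction for Example 1*

*Primitives.* Give each distribution $x=(x_1,x_2,x_3)$ the affine coordinates $(t,s)$ defined by

$$
x_3=0.3+t/100,\qquad x_2=0.4+s/10000.
$$

Consider six distributions $P_j$ and six intervals $J_j$.

| $j$ | $P_j$ as $(t,s)$ | $x_2$ | $x_3$ | $J_j$ |
|---|---|---|---|---|
| 1 | $(0,-11)$ | 0.3989 | 0.30 | $[0.1,0.2]$ |
| 2 | $(1,3)$ | 0.4003 | 0.31 | $[0.6,0.7]$ |
| 3 | $(2,-30)$ | 0.3970 | 0.32 | $[1.1,1.2]$ |
| 4 | $(3,60)$ | 0.4060 | 0.33 | $[1.6,1.7]$ |
| 5 | $(11,-1)$ | 0.3999 | 0.41 | $[2.1,2.2]$ |
| 6 | $(13,0)$ | 0.4000 | 0.43 | $[3.1,3.2]$ |

The quantities $x_3$, $x_2+x_3$, and $x_3/x_2$ strictly increase down the table, and hence along the polygonal path through $P_1,\dots,P_6$. For small $\epsilon>0$, let $\varphi:[0,4]\to\Delta$ traverse this path continuously and strictly monotonically, staying within $\epsilon$ of $P_j$ on $J_j$.

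Write $w=\theta+Q$. A buyer is placed in category 1 if $w+\zeta<0$, in category 3 if $w+\zeta\ge10$, and in category 2 otherwise. Specify the law of $\zeta$ by

$$
\mathbb P[\zeta\ge-w]=\varphi_2(w)+\varphi_3(w),\qquad\mathbb P[\zeta\ge10-w]=\varphi_3(w),\qquad w\in[0,4].
$$

The first probability is always above $0.69$ and the second is at most $0.43$. Linear interpolation therefore extends them to a continuous survival function that strictly decreases from one to zero on $[-5,11]$. A buyer's review then has law $\varphi(\theta+Q)$.

Set $p=1+\mathbb E[\zeta]$, so that a customer buys if $\theta\ge1-q$. With probability $1-\epsilon$, draw $\theta$ uniformly from $J_1$, $J_2$, or $J_5$, with weights $\frac12$, $\frac14$, and $\frac14$. With probability $\epsilon$, draw it uniformly from $[0,2.2]$. These primitives satisfy our Assumption 1, as well as Assumptions 1 and 2 of AMMO.

*The review distributions.* Tastes in $J_5$ always buy. Those in $J_2$ enter as $q$ rises from $0.3$ to $0.4$, and those in $J_1$ enter as $q$ rises from $0.8$ to $0.9$. Define

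$$
\begin{aligned}
a_0&=P_5=(11,-1),&a_1&=\tfrac12(a_0+P_2)=(6,1),&a_2&=\tfrac12(a_1+P_1)=(3,-5),\\
b_0&=P_6=(13,0),&b_1&=\tfrac12(b_0+P_4)=(8,30),&b_2&=\tfrac12(b_1+P_3)=(5,0).
\end{aligned}
$$

Uniformly in $q$,

$$
\pi_0(q)=\sum_{j=0}^2h_j(q)\,a_j+O(\epsilon),\qquad\pi_1(q)=\sum_{j=0}^2h_j(q)\,b_j+O(\epsilon). \tag{A-7}
$$

Here $h_0=(1-z)^+$, $h_2=(z-1)^+$, and $h_1=1-h_0-h_2$. The function $z=z(q)$ is continuous and nondecreasing. It equals $0$ on $[0,0.3]$, $1$ on $[0.4,0.8]$, and $2$ on $[0.9,1]$. We verify the four properties for all sufficiently small $\epsilon$.

*Property (a).* The three probabilities in the definition of selection are weighted averages, over $\theta\ge1-q$, of the strictly increasing functions $\varphi_3$, $\varphi_2+\varphi_3$, and $\varphi_3/(\varphi_2+\varphi_3)$ of $\theta+Q$. Raising $q$ adds lower tastes, so all three decrease.

The differences $b_j-a_j$ are $(2,1)$, $(2,29)$, and $(2,5)$. Up to $O(\epsilon)$, high quality thus raises $x_3$ by more than 4 percent and raises $x_2$ by less than 1 percent. So all three probabilities are larger under high quality.

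*Property (b).* For a belief distribution $\mu$, put $\alpha_j=\int h_j\,d\mu_0$ and $\beta_j=\int h_j\,d\mu_1$. Symmetrizing gives

$$
\beta_1\alpha_0-\beta_0\alpha_1=\frac1{2r(1-r)}\iint(q'-q)\big[h_0(q)h_1(q')-h_1(q)h_0(q')\big]\,\mu(dq)\,\mu(dq').
$$

For $q<q'$, the bracket equals $z(q')-z(q)$ if $z(q')\le1$, and equals $h_0(q)h_1(q')$ otherwise. The integrand is symmetric, so it is nonnegative everywhere. Hence

$$
\beta_0\alpha_1\le\beta_1\alpha_0. \tag{A-8}
$$

We claim that $\sum_j\alpha_ja_j\ne\sum_j\beta_jb_j$ for all probability vectors $\alpha,\beta$ satisfying (A-8). Equality of the second coordinates means

$$
30\beta_1=\alpha_1-\alpha_0-5\alpha_2.
$$

This implies $\beta_1\le1/30$ and $\alpha_1\ge\alpha_0+5\alpha_2$. Thus $\alpha_1>0$, $\alpha_1\ge\alpha_0$, and $\alpha_2\le1/6$. By (A-8), $\beta_0\le\beta_1$. The first coordinates then satisfy

$$
6+5\alpha_0-3\alpha_2\ \ge\ \frac{11}2\ >\ 5+\frac{11}{30}\ \ge\ 5+8\beta_0+3\beta_1,
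$$

which proves the claim.

The set of pairs satisfying (A-8) is compact, so the distance between the two mixtures has a positive lower bound that does not depend on $\epsilon$. By (A-7), Bayesian separation holds for small $\epsilon$. The same set contains every pair with $\alpha=(1,0,0)$ and every pair with $\beta=(0,0,1)$. So $\pi_0(0)\notin C_1$ and $\pi_1(1)\notin C_0$ as well.

*Property (c).* Take the belief distributions $\delta_{0.1}$, $\epsilon\delta_{1/2}+(1-\epsilon)\delta_1$, and $\frac12(\delta_0+\delta_1)$. As $\epsilon\to0$, the corresponding differences $\Pi_1-\Pi_0$ converge to

$$
b_0-a_0=(2,1),\qquad b_2-a_1=(-1,-1),\qquad b_2-a_0=(-6,1).
$$

These vectors span the plane, and $7(2,1)+8(-1,-1)+(-6,1)=0$. So the origin is interior to their triangle, and it remains so for small $\epsilon$. A nonconstant score defines a nonzero linear function on this plane, which must take both signs at the vertices.

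*Property (d).* Up to $O(\epsilon)$, the probability of category 3 is $0.41$ under $\pi_0(0)$ and $0.35$ under $\pi_1(1)$. The probability of categories 2 and 3 together is $0.8099$ under $\pi_0(0)$ and $0.75$ under $\pi_1(1)$. At equal beliefs, both comparisons are strictly reversed, by (a). Each merged system therefore has negative selection and violates weak separation. *Q.E.D.*
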